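\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{Def}{Definition}
\newtheorem{Con}{Condition}
\newtheorem{Mth}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\newcommand{\dcov}{\mathrm{dcov}^2}
\newcommand{\hdcov}{\widehat{\mathrm{dcov}}{}^2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\wh}{\widehat}

\title{A short proof of exact recovery for local structural transfer learning of non-Gaussian DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A linear non-Gaussian directed acyclic graph (DAG) is hard to reconstruct from one small study, and Ren, He and Wang proposed an algorithm that borrows local structure from auxiliary studies. Their main theorem gives exact recovery of the target DAG and a rate for its coefficients, under sub-Gaussian, irrepresentable, signal strength and detectability conditions and with population-level tuning. In this paper, we give a short self-contained proof of that theorem and of the two layer recovery theorems preceding it, using only part of their conditions. On one concentration event every detected study votes correctly, so the majority vote needs no probabilistic analysis. The precision matrix estimator, which the algorithm leaves open, is taken to be that of Liu and Luo. The constant in the minimum coefficient condition is taken to be large, and an example shows that it cannot be arbitrary.
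\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) describe which variables act on which others, as in a gene regulatory network. \citet{shimizu} showed that a linear DAG with independent non-Gaussian noises is identifiable from observational data. High-dimensional guarantees were obtained by \citet{wangdrton} using moments, and by \citet{zhao}, who remove one topological layer at a time by applying distance covariance tests \citep{szekely} to regression residuals. \citet{oh} established the optimal sample complexity with another algorithm based on distance covariance.

These methods use a single study. \citet{ren}, referred to as RHW below, extended the layer method to auxiliary studies that resemble the target only locally. For each node, their algorithm detects the informative studies and lets them vote on whether the node lies in the current layer. Their main result, Theorem 3, gives graph recovery and estimation consistency. It is reached through a proposition on detection, a node-wise error bound whose exponent depends on the number of informative studies (their Theorem 1), and a sum of such bounds over nodes and layers (their Theorem 2). As in \citet{zhao}, the bounds contain terms $\exp\{-cn^{(1-2\eta)/3}\}$, the form produced by the truncation argument of \citet{lzz}.

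In this article, we derive Theorems 1--3 of RHW from one tail bound and two deterministic arguments. There are three simplifications. First, the detection rule admits only studies on the same side of the signal gap as the target. The vote is therefore unanimous, and the proof need not identify the detected set, count votes, or use independence between samples. Second, each of the three terms of the empirical distance covariance is a seminorm in the regression coefficients, so the triangle inequality handles estimated residuals. The averaging argument of \citet{hoeffding} then controls these terms and the sample covariances together, without truncation. Third, all that is needed about the precision matrix estimator follows from its objective and its optimality equation, without a primal-dual witness or an assumption on sample eigenvalues. This step uses ideas of \citet{cll}, \citet{wu} and \citet{vdgb}, and is proved in full. Apart from elementary inequalities, the proof quotes only textbook properties of sub-Gaussian variables.

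RHW place their proofs in a supplement that was not available to us, so our comparison is with the argument described in their main text. We know of no other proof. Their Theorems 4 and 5 concern an optional parameter transfer step and are not reproved here. Section \ref{sec:par} shows that the recovery claim of their Theorem 5 fails as stated.

\section{DAG similarity measures}

\subsection{Preliminaries}

\textbf{Notations.} For a matrix $A$, let $A_{\cdot j}$ be its $j$-th column, $\|A\|_{q,\infty}=\max_j\|A_{\cdot j}\|_q$ and $\|A\|_{\max}=\max_{l,j}|A_{lj}|$. The Frobenius norm is $\|\cdot\|_F$, and the sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. We write $a\vee b=\max\{a,b\}$, and $a\lesssim b$ if $a/b$ is bounded above by a constant. A maximum over the empty set is zero.

\medskip\noindent
\textbf{DAG model.} The target DAG $\cG_0$ has nodes $1,\dots,p$, with $p\ge2$, and edge set $\cE_0$. Its variables satisfy
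\begin{equation}\label{sem}
x_j=\sum_{l\in\mathrm{pa}_j}\beta_{jl}x_l+\epsilon_j,\qquad j=1,\dots,p,
\end{equation}
where $\mathrm{pa}_j$ is the parent set of $j$, and the noises are independent, centered, continuous and non-Gaussian with variances $\sigma_j^2$. Put $B=(\beta_{jl})$, whose nonzero entries are the edges, and let $\beta_{\min}$ be the smallest magnitude of a nonzero entry. There are $K\ge0$ auxiliary DAGs $\cG_k$ on the same nodes, each with its own model \eqref{sem}. A superscript $(k)$ marks the domain, with $k=0$ for the target, and is dropped when the domain is clear. Domain $k$ has covariance matrix $\Sigma^{(k)}$ and supplies $n_k$ independent observations, where $n_0=n$.

\medskip\noindent
\textbf{Topological layers.} For $0\le t<T$, the layer $\cA_t$ consists of the nodes whose longest directed path to a leaf of $\cG_0$ has length $t$. Put $\cS_t=\cA_t\cup\dots\cup\cA_{T-1}$ and $\cS_T=\emptyset$. In each domain, let $\Theta_t$ be the precision matrix of $x_{\cS_t}$ and $d_t=\|\Theta_t\|_{0,\infty}$. The residual from regressing $x_j$ on the other variables in $\cS_t$ is
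\[
e_{j,t}=x_{\cS_t}^\top[\Theta_t]_{\cdot j}/[\Theta_t]_{jj}.
\]
In the target, a node $j\in\cA_t$ has all its parents in $\cS_{t+1}$ and no descendant in $\cS_t$. Hence $\epsilon_j$ is independent of $x_{\cS_t\setminus\{j\}}$ and \eqref{sem} is this regression. As observed by \citet{zhao}, this means that
\begin{equation}\label{leaf}
e_{j,t}=\epsilon_j,\qquad \beta_{jl}=-[\Theta_t]_{lj}/[\Theta_t]_{jj}\qquad(j\in\cA_t,\ l\in\cS_{t+1}).
\end{equation}

\subsection{Structural similarity}

\begin{Def}[RHW, Definition 1(c)]\label{def}
Let $j\in\cA_t$. The DAG $\cG_k$ is node-$j$ structure-informative if the descendants of $j$ in $\cG_k$ avoid $\cS_t$ and, when $t\ge1$, meet $\cA_{t-1}$.
\end{Def}

This property is detected through distance covariance. For independent copies $(U_i,V_i)$ of a pair $(U,V)$, define
\begin{gather*}
I_1=E(|U_1-U_2||V_1-V_2|),\qquad I_2=E(|U_1-U_2||V_3-V_4|),\\
I_3=E(|U_1-U_2||V_1-V_3|),\qquad \dcov(U,V)=I_1+I_2-2I_3.
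\end{gather*}
In a sample of size $m$, the empirical version $\wh I_s$ averages the same product over all $m^4$ quadruples of observations, and $\hdcov=\wh I_1+\wh I_2-2\wh I_3$. Set
\[
M_{j,t}^{(k)}=\max_{l\in\cS_t\setminus\{j\}}\dcov\big(e^{(k)}_{j,t},x_l^{(k)}\big).
\]
Distance covariance vanishes exactly under independence \citep{szekely}, so $M_{j,t}^{(0)}=0$ for $j\in\cA_t$.

\section{Transfer DAG learning}

\subsection{Generic framework}

Each auxiliary data set is split into two halves. By a \emph{sample} we mean one of these halves or the target data set, and $m$ denotes its size. The algorithm of RHW starts from $\wh\cS_0=\{1,\dots,p\}$ and $\wh B=0$, and repeats the following steps for $t=0,1,\dots$ while $|\wh\cS_t|>1$.
\begin{itemize}
\item[(a)] In each sample, compute an estimate $\wh\Theta$ of the precision matrix on $\wh\cS_t$, and the residuals $\wh e_{j,t}=x_{\wh\cS_t}^\top\wh\Theta_{\cdot j}/\wh\Theta_{jj}$.
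\item[(b)] Construct $\wh\cA_t$ as in Section \ref{sec:local}, and put $\wh\cS_{t+1}=\wh\cS_t\setminus\wh\cA_t$.
\item[(c)] Using the target estimate, set $\wh\beta_{jl}=-\wh\Theta_{lj}/\wh\Theta_{jj}$ for $j\in\wh\cA_t$ and $l\in\wh\cS_{t+1}$.
\end{itemize}
A single remaining node forms the last layer. The nonzero entries of $\wh B$ are the edges $\wh\cE_0$ of $\wh\cG_0$. An undefined estimate or an empty layer counts as a failure.

RHW allow any established graphical model method in step (a). We use the estimator of \citet{liuluo}, whose irrepresentable condition is the one that RHW assume. With $\wh\Sigma$ the matrix of sample second moments on the current nodes, its $j$-th column is initially any minimizer of
\begin{equation}\label{scio}
f_j(v)=\tfrac12v^\top\wh\Sigma v-v_j+\lambda\|v\|_1,\qquad \lambda=C_\lambda\sqrt{\log p/m}.
\end{equation}
The entries $(l,j)$ and $(j,l)$ are then both set to whichever has the smaller magnitude. Remark \ref{rem} covers other estimators.

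\subsection{Local structural transfer}\label{sec:local}

Step (b) has tuning parameters $\rho_t$ and $\varrho_{k,t}$. Let $\wh M_{j,t}^{(k)}=\max_{l\in\wh\cS_t\setminus\{j\}}\hdcov(\wh e_{j,t},x_l)$, computed from the target sample if $k=0$ and from the first half of domain $k$ otherwise. The \emph{voters} for node $j$ are the domains $k\ge1$ with
\begin{equation}\label{detect}
\big|\wh M_{j,t}^{(k)}-\wh M_{j,t}^{(0)}\big|<\rho_t^2/2.
\end{equation}
If there is no such domain, the target is the only voter. Using its second half, or the target sample if $k=0$, a voter supports $j$ if
\begin{equation}\label{test}
\hdcov(\wh e_{j,t},x_l)\le C_\alpha^2\varrho_{k,t}^2\,\wh I_2(\wh e_{j,t},x_l)\quad\text{for all }l\in\wh\cS_t\setminus\{j\}.
\end{equation}
This is acceptance by the distance covariance test at the level $2\{1-\Phi(C_\alpha\sqrt m\varrho_{k,t})\}$ used by RHW. Node $j$ enters $\wh\cA_t$ if a strict majority of its voters support it.

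\subsection{Theoretical properties}

Fix $0<\eta<1/2$ and put $c_\eta=(1-2\eta)/3$. We assume throughout that
\begin{equation}\label{standing}
n\lesssim n_k\ \text{ for all }k,\qquad \log p\lesssim n^{c_\eta},\qquad K\le C_0p^{C_0}
\end{equation}
for a constant $C_0$, as holds in the setting of RHW. Let $\gamma_{0,m}=p$ and $\gamma_{t,m}=|\cS_t|\vee m$ for $t>0$. For a sufficiently large constant $C$, define
\begin{align*}
r_t&=C\max\Big\{(d_t^{(0)})^{3/2}\sqrt{\log\gamma_{t,n}/n},\ n^{-\eta}\Big\},\\
\varrho_{k,t}^2&=C\max\Big\{(d_t^{(k)})^{3}\sqrt{\log\gamma_{t,n_k}/n_k},\ n_k^{-\eta}\Big\}\qquad(k\ge1).
\end{align*}
Put $\rho_t^2=\min_{j\in\cS_{t+1}}M_{j,t}^{(0)}$ for $t\le T-2$, and $\rho_{T-1}^2=r_{T-1}$. These are the tuning values of RHW. Their main text gives no level for the test on the target, for which we take $\varrho_{0,t}=\rho_t$.

\begin{Con}\label{c1}
There is a constant $L\ge1$ such that, in every domain, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, $\|\Theta_t\|_{1,\infty}\le L$ for all $t$, and $\|\epsilon_j/\sigma_j\|_{\psi_2}\le L$ for all $j$.
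\end{Con}

\begin{Con}\label{c2}
There is a constant $C_2\in(0,1]$ such that, in the target, for all $t$ and $j\in\cA_t$, the support $\cC$ of $[\Theta_t]_{\cdot j}$ satisfies $\|\Sigma_{l\cC}\Sigma_{\cC\cC}^{-1}\|_1\le1-C_2$ for all $l\in\cS_t\setminus\cC$.
\end{Con}

\begin{Con}\label{c3}
For all $t$ and $k$, $r_t\le\rho_t^2$ and $\varrho_{k,t}^2\le\rho_t^2$.
\end{Con}

\begin{Con}\label{c4}
For all $t$, $j\in\cA_t$ and $k\ge1$, either $M_{j,t}^{(k)}=0$ or $M_{j,t}^{(k)}\ge\rho_t^2$.
\end{Con}

All four are implied by Conditions 1--5 of RHW. Condition \ref{c1} is their Condition 1, and Condition \ref{c2} is part of their Condition 2. Condition \ref{c3} follows from their Conditions 5 and 3. For Condition \ref{c4}, their Condition 3 gives $M_{j,t}^{(k)}=0$ when $\cG_k$ satisfies Definition \ref{def}, and the first half of their Condition 4 gives the stated alternative for every other $k$.

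\subsubsection{Local structural transfer without parameter-informative DAG}

The core of the argument is deterministic and applies to any estimator in step (a). Its hypotheses concern only the true sets $\cS_t$.

\begin{prop}[\bf Unanimous voting]\label{vote}
Suppose that Conditions \ref{c1}, \ref{c3} and \ref{c4} hold, $0<C_\alpha^2\le1/(24L)$, and $n$ is large. There is a constant $c_0>0$, depending only on $L$ and $C_\alpha$, with the following property. Assume that for every $t$ and every sample, with $k$ its domain,
\begin{itemize}
\item[(i)] all entries of $\wh\Sigma$, and all $\wh I_s(e_{j,t},x_l)$ with $j,l\in\cS_t$, are within $c_0\varrho_{k,t}^2$ of their population values;
\item[(ii)] the estimate computed on $\cS_t$ satisfies $\|\wh\Theta-\Theta_t\|_{1,\infty}\le c_0\varrho_{k,t}^2$.
\end{itemize}
Then every vote cast is correct, and $\wh\cA_t=\cA_t$ for all $t$.
\end{prop}

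\begin{Mth}[\bf Layer recovery consistency]\label{layers}
Suppose that \eqref{standing} and Conditions \ref{c1}, \ref{c3} and \ref{c4} hold, and that step (a) uses \eqref{scio}. Fix $\tau>0$ and $0<C_\alpha^2\le1/(24L)$. If $C_\lambda$, and then $C$, are sufficiently large, there is a constant $c$ such that
\[
\pr\big(\wh\cA_t=\cA_t\text{ for all }t=0,\dots,T-1\big)\ge1-c(p\vee n)^{-\tau}.
\]
\end{Mth}

Theorem 1 of RHW bounds the probability of misplacing one node of $\cA_t$ by $c\gamma_{t,n}^{1-\tau}$ plus nonnegative terms, for some $\tau>2$. Their Theorem 2 bounds the probability of any layer error by $cp^{2-\tau}$ plus nonnegative terms. Since $\gamma_{t,n}\le p\vee n$, Theorem \ref{layers} implies both.

\begin{Mth}[\bf Graph recovery and estimation consistency]\label{graph}
In the setting of Theorem \ref{layers}, suppose also that Condition \ref{c2} holds and that $C_\lambda$ is sufficiently large in terms of $C_2$. Put $C_\beta=8L^4C_\lambda$. With probability at least $1-cp^{-\tau}$,
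\[
\wh\cE_0\subseteq\cE_0,\qquad
\|\wh B-B\|_{\max}\le C_\beta\sqrt{\frac{\log p}{n}},\qquad
\|\wh B-B\|_F\le C_\beta\sqrt{|\cE_0|\frac{\log p}{n}}.
\]
If $\beta_{\min}>C_\beta\sqrt{\log p/n}$, then $\pr(\wh\cG_0=\cG_0)\ge1-cp^{-\tau}$, which tends to one as $n,p\to\infty$.
\end{Mth}

This gives Theorem 3 of RHW, without its separate sample size condition. Their hypothesis $\sqrt{\log p/n}\lesssim\beta_{\min}$ is read, as is usual in support recovery, with a sufficiently large constant. By Proposition \ref{lower}(a) below, it would be false with an arbitrary constant.

\begin{Rem}\label{rem}
The proofs use \eqref{scio} only through its error bounds. Theorem \ref{layers} holds for any estimator with $\|\wh\Theta-\Theta_t\|_{1,\infty}\lesssim d_t\sqrt{\log(p\vee m)/m}$ in every sample and layer, once the probability that this fails is added. Theorem \ref{graph} holds in the same sense, with another $C_\beta$, if the target estimates also have entrywise error $O(\sqrt{\log p/n})$ and no false nonzero entries in the columns $j\in\cA_t$.
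\end{Rem}

\subsubsection{Local structural transfer with parameter-informative DAG}\label{sec:par}

Theorem 5 of RHW assumes that, for each $t$, some domain $k$ has $\|\Delta\|_{1,\infty}+\|\Delta^\top\|_{1,\infty}\le h_t$, where $\Delta=\Theta_t^{(0)}\Sigma_{\cS_t\cS_t}^{(k)}-I$. It asserts exact recovery when $\beta_{\min}\gtrsim b_n$, where
\[
b_n=\sqrt{\frac{\delta_{h_0}}{d_0^{(0)}}}+\sqrt{\frac{\log p}{n+\min_{k\ge1}n_k}},\qquad
\delta_{h_0}=(1+h_0)\min\Big\{h_0\sqrt{\frac{\log p}{n}},\ h_0^2\Big\}.
\]
When $d_0^{(0)}$ diverges, this admits edges that are absent from the auxiliary domains and too weak to be seen in the target.

\begin{prop}[\bf Limits on the minimum signal]\label{lower}
For each of the following cases there are families of models, with $p=n\to\infty$, over which the worst-case probability of exact recovery is at most $1/4+o(1)$ for every estimator:
\begin{itemize}
\item[(a)] $\beta_{\min}=\frac12\sqrt{\log p/n}$, and the other hypotheses of Theorem 3 of RHW hold;
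\item[(b)] $\beta_{\min}/b_n\to\infty$, and the other hypotheses of Theorem 5 of RHW hold.
\end{itemize}
\end{prop}

\subsubsection{Theoretical comparisons}

Table \ref{tab} lists what the shorter proof changes. Theorems \ref{layers} and \ref{graph} also allow $K=0$. Thus the improvements over \citet{zhao} that RHW report for structural transfer, in signal strength, tail probability and sample complexity, can already be obtained from the target sample alone.

\begin{table}[htb]
\centering\small
\caption{Theorems 1--3 of RHW and Theorems \ref{layers}--\ref{graph}. Both assume \eqref{standing} and Conditions \ref{c1}--\ref{c4}.}\label{tab}
\begin{tabular}{lll}
\hline
 & RHW & This paper\\
\hline
Layer error probability & $cp^{2-\tau}$ plus three terms & $c(p\vee n)^{-\tau}$\\
Further sample size condition & $n\gtrsim(T^{1/(\tau-2)}+d_0^3)\log^{1/c_\eta}(p\vee n)$ & none\\
Irrepresentable condition & all domains & target, for edges only\\
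Matching signal sizes & second half of their Condition 4 & not needed\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

This paper proves the structural transfer theorems of RHW by showing that every voter is correct on one concentration event. The argument is short because their conditions make the target sample accurate enough to screen the voters. It does not explain the numerical gains from transfer that RHW observed, which would require a finer analysis or a regime where screening can fail. Like the original theorems, it uses population-level tuning and does not cover data-driven thresholds or a fixed significance level.

\appendix
\section*{Supporting Information}

\section{Proofs of the main results}

We use the following standard facts \citep[Sections 2.5--2.7]{vershynin}. Independent centered variables satisfy $\|\sum_iY_i\|_{\psi_2}^2\lesssim\sum_i\|Y_i\|_{\psi_2}^2$. Any $Y$ satisfies $EY^4\lesssim\|Y\|_{\psi_2}^4$, $\|Y^2\|_{\psi_1}=\|Y\|_{\psi_2}^2$ and $\pr(|Y|>y)\le2\exp(-y/\|Y\|_{\psi_1})$. A centered $Y$ with bounded $\psi_1$-norm satisfies $Ee^{yY}\le e^{c'y^2}$ for $|y|\le1/c'$, where $c'$ depends only on the bound.

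We may assume that $n$ is large, since otherwise $p$ is bounded too and the theorems hold after enlarging $c$. By Condition \ref{c1}, in every domain $\var(x_l)$ and $\var(e_{j,t})=1/[\Theta_t]_{jj}$ lie in $[1/L,L]$. Both variables are linear combinations of the noises, so their $\psi_2$-norms are bounded in terms of $L$. Apply the Cauchy--Schwarz inequality, and H\"older's inequality $E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}$, to differences of independent copies. For a constant $a=a(L)\in(0,1]$, this gives
\begin{equation}\label{pop}
I_s(e_{j,t},x_l)\le2L,\qquad I_2(e_{j,t},x_l)\ge a,\qquad \rho_t^2\le4L.
\end{equation}
For $t\le T-2$ the last bound follows from the first. For $t=T-1$, the variables in the top layer are independent, so $d_{T-1}^{(0)}=1$ and $\rho_{T-1}^2\to0$.

\subsection{Proof of Proposition \ref{vote}}

Put $\kappa=aC_\alpha^2/2\le1/48$ and $c_0=\kappa/(52L^4)$.

\medskip\noindent
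\textbf{The statistics.} Fix a sample, $t$ and $j\in\cS_t$. Write $\Theta=\Theta_t$, $\varrho=\varrho_{k,t}$ and $\omega=c_0\varrho^2$. By Condition \ref{c3} and \eqref{pop}, $\varrho^2\le4L$ and $\omega\le1/(2L)$, so $\wh\Theta_{jj}\ge1/(2L)$. The vectors $w=\Theta_{\cdot j}/\Theta_{jj}$ and $\wh w=\wh\Theta_{\cdot j}/\wh\Theta_{jj}$ satisfy $\|w\|_1\le L^2$ and
\[
\wh\Theta_{jj}(\wh w-w)=(\wh\Theta-\Theta)_{\cdot j}-(\wh\Theta-\Theta)_{jj}\,w.
\]
Hence
\begin{equation}\label{ratio}
\|\wh w-w\|_q\le4L^3\|(\wh\Theta-\Theta)_{\cdot j}\|_q\qquad(q=1,\infty).
\end{equation}
The map $u\mapsto\wh I_s(x_{\cS_t}^\top u,x_l)$ is a seminorm. By Cauchy--Schwarz, its value at the $i$-th unit vector is at most $2(\wh\Sigma_{ii}\wh\Sigma_{ll})^{1/2}\le3L$. Therefore
\[
|\wh I_s(\wh e_{j,t},x_l)-I_s(e_{j,t},x_l)|\le3L\|\wh w-w\|_1+\omega\le13L^4\omega=\kappa\varrho^2/4.
\]
The right side is at most $\kappa L\le a/2$, so $a/2\le\wh I_2(\wh e_{j,t},x_l)\le3L$. It follows that
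\begin{equation}\label{close}
|\hdcov(\wh e_{j,t},x_l)-\dcov(e_{j,t},x_l)|\ \le\ \kappa\varrho^2\ \le\ C_\alpha^2\varrho^2\wh I_2(\wh e_{j,t},x_l)\ \le\ \rho_t^2/8.
\end{equation}

\noindent
\textbf{The votes.} Suppose that $\wh\cS_t=\cS_t$, and let $k$ be a voter for $j$. Then
\[
|M_{j,t}^{(k)}-M_{j,t}^{(0)}|<3\rho_t^2/4,
\]
by \eqref{detect} and \eqref{close} if $k\ge1$, and trivially if $k=0$.

If $j\in\cA_t$, then $M_{j,t}^{(0)}=0$, and Condition \ref{c4} forces $M_{j,t}^{(k)}=0$. Now \eqref{close} gives \eqref{test}, so $k$ supports $j$.

If $j\notin\cA_t$, then $M_{j,t}^{(0)}\ge\rho_t^2$, so $M_{j,t}^{(k)}>\rho_t^2/4$. By \eqref{close}, for some $l$ the left side of \eqref{test} exceeds $\rho_t^2/8$ while the right side does not. So $k$ does not support $j$.

Every node has at least one voter, so $\wh\cA_t=\cA_t$ and $\wh\cS_{t+1}=\cS_{t+1}$. Induction from $\wh\cS_0=\cS_0$ completes the proof, since a single remaining node is necessarily the top layer. \qed

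\subsection{Two lemmas}

The first lemma is the only tail bound needed. Its proof is the averaging argument of \citet[Section 5]{hoeffding}.

\begin{Lem}\label{tail}
Let $Z_1,\dots,Z_m$, $m\ge4$, be independent copies of a pair $(U,V)$ with bounded $\psi_2$-norms, and let $h$ be measurable with $|h(z_1,\dots,z_4)|\le\sum_{i=1}^4\|z_i\|_2^2$. There is $c_1>0$, depending only on the bound, such that for $0<\nu\le1$,
\[
\pr\Big(\Big|m^{-4}\sum_{i_1,\dots,i_4}h(Z_{i_1},\dots,Z_{i_4})-Eh(Z_1,\dots,Z_4)\Big|>\nu\Big)\le4e^{-c_1m\nu^2}.
\]
\end{Lem}

\begin{proof}
Let $g=h-Eh(Z_1,\dots,Z_4)$. Every $g(Z_{i_1},\dots,Z_{i_4})$ has bounded $\psi_1$-norm. At most $6m^3$ quadruples have a repeated index. Their contribution to the average has $\psi_1$-norm $O(1/m)$, so its magnitude exceeds $\nu/2$ with probability at most $2e^{-c_1m\nu}$.

The remaining contribution is at most $|\bar g|$ in magnitude, where $\bar g$ is the mean of $g$ over quadruples of distinct indices. Let $N=\lfloor m/4\rfloor$. Then $N\bar g$ is the average, over permutations $\pi$, of $\sum_{i=1}^Ng(Z_{\pi(4i-3)},\dots,Z_{\pi(4i)})$, a sum of independent centered terms. By Jensen's inequality, $Ee^{yN\bar g}\le e^{c'Ny^2}$ for $|y|\le1/c'$. Taking $y=\pm\nu/(4c')$ gives $\pr(|\bar g|>\nu/2)\le2e^{-N\nu^2/(16c')}$.
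\end{proof}

The second lemma is deterministic. Part (a) is a version of Theorem 2 of \citet{wu}, and its entrywise bound follows \citet{cll}. Part (b) is a version of Theorem 3(i) of \citet{liuluo}. We prove it by applying the argument of \citet[Lemma 6.2]{vdgb} to the population covariance matrix; see also \citet[Theorem 7.1]{vdg}.

\begin{Lem}\label{prec}
Let $\Sigma$ be positive definite, of order at most $p$, with inverse $\Theta$ satisfying $\|\Theta\|_{1,\infty}\le L$ and $\|\Theta\|_{0,\infty}=d$. Let $\wh\Sigma$ be positive semidefinite with $\|\wh\Sigma-\Sigma\|_{\max}\le\nu$, and let $\lambda>0$. In each case below, the estimator defined by $f_j$ in \eqref{scio} exists.
\begin{itemize}
\item[(a)] If $\lambda\ge3L\nu$, then $\|\wh\Theta-\Theta\|_{\max}\le2L\lambda$ and $\|\wh\Theta-\Theta\|_{1,\infty}\le8Ld\lambda$.
\item[(b)] If $C_2\lambda>6L\nu$ and the support $\cC$ of $\Theta_{\cdot j}$ satisfies the inequality in Condition \ref{c2}, then $\wh\Theta_{\cdot j}$ vanishes outside $\cC$.
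\item[(c)] If $2Lp\nu\le1$, then $\|\wh\Theta-\Theta\|_{1,\infty}\le2Lp(\lambda+L\nu)$.
\end{itemize}
\end{Lem}

\begin{proof}
Write $\Gamma=\wh\Sigma-\Sigma$, and let $\theta=\Theta_{\cdot j}$ have support $\cC$ with complement $\cD$. For a vector $v$, put $\delta=v-\theta$. A minimizer $v$ of $f_j$ satisfies
\begin{equation}\label{kkt}
\Sigma\delta=-\lambda z-\Gamma v,\qquad\text{and hence}\qquad\|\delta\|_\infty\le L(\lambda+\nu\|v\|_1),
\end{equation}
where $\|z\|_\infty\le1$ and $z_lv_l=|v_l|$ for all $l$. Symmetrization preserves a uniform bound on entrywise errors and increases no magnitude.

(a) Since $\|\Gamma\theta\|_\infty\le\lambda/2$, every $v$ satisfies
\[
f_j(v)-f_j(\theta)=\tfrac12\delta^\top\wh\Sigma\delta+\delta^\top\Gamma\theta+\lambda(\|v\|_1-\|\theta\|_1)
\ge\lambda\big(\|v\|_1-\|\theta\|_1-\tfrac12\|\delta\|_1\big).
\]
So $f_j$ is coercive, and any minimizer has $\|v\|_1\le\|\theta\|_1+\frac12\|\delta\|_1$. The triangle inequality gives $\|v\|_1\le3L$ and $\|v_\cD\|_1\le3\|\delta_\cC\|_1$. By \eqref{kkt}, $\|\delta\|_\infty\le2L\lambda$. A column of $\wh\Theta$ thus has $l_1$-error at most $2Ld\lambda$ on $\cC$ and $6Ld\lambda$ on $\cD$.

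(b) Part (a) applies, so $\|\Gamma v\|_\infty\le3L\nu$. Put $W=\Sigma_{\cD\cC}\Sigma_{\cC\cC}^{-1}$. The Schur complement $\Sigma_{\cD\cD}-W\Sigma_{\cC\cD}$ is positive semidefinite and $\delta_\cD=v_\cD$, so \eqref{kkt} gives
\begin{align*}
0&\le v_\cD^\top(\Sigma_{\cD\cD}-W\Sigma_{\cC\cD})v_\cD
=v_\cD^\top\{(\Sigma\delta)_\cD-W(\Sigma\delta)_\cC\}\\
&\le\|v_\cD\|_1\{-\lambda+3L\nu+(1-C_2)(\lambda+3L\nu)\}
\le\|v_\cD\|_1(6L\nu-C_2\lambda).
\end{align*}
Hence $v_\cD=0$.

(c) The eigenvalues of $\wh\Sigma$ are at least $1/L-p\nu>0$, so a minimizer exists. Substituting $\|v\|_1\le L+p\|\delta\|_\infty$ into \eqref{kkt} gives $\|\delta\|_\infty\le2L(\lambda+L\nu)$, and a column has at most $p$ entries.
\end{proof}

\subsection{Proof of Theorem \ref{layers}}

For $q\in\{p,p\vee n\}$, let $\cH(q)$ be the event that, in every sample, all the statistics in Proposition \ref{vote}(i) are within $\nu=A\sqrt{\log q/m}$ of their population values. There are at most $4(2K+1)p^3$ of them. Lemma \ref{tail} applies to each, with $h=u_1v_1$ or one of the three products defining $I_s$. By \eqref{standing} and a union bound, a sufficiently large constant $A$ gives $\pr\{\cH(q)\}\ge1-q^{-\tau}$.

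Work on $\cH(p\vee n)$, take $C_\lambda\ge3LA/\sqrt{c_\eta}$, and fix $t$ and a sample from domain $k$. Write $d=d_t^{(k)}$. A maximum dominates a weighted geometric mean, so the definition of $\varrho_{k,t}$, with Condition \ref{c3} when $k=0$, gives
\[
\varrho_{k,t}^2\ge\frac C2\big(d^{3/2}n_k^{-1/2}\big)^{2/3}\big(n_k^{-\eta}\big)^{1/3}=\frac C2\,d\,n_k^{-(1+\eta)/3}.
\]
On the other hand, $\log(p\vee n)\lesssim n_k^{c_\eta}$ gives $\lambda+\nu\lesssim n_k^{-(1+\eta)/3}$, with a constant free of $C$. For large $C$, both $\nu$ and $8Ld\lambda$ are therefore at most $c_0\varrho_{k,t}^2$. This proves hypothesis (i) of Proposition \ref{vote}.

If $p>n^{c_\eta}$, then $\log(p\vee n)\le\log p/c_\eta$, so $\lambda\ge3L\nu$ and Lemma \ref{prec}(a) gives hypothesis (ii). If $p\le n^{c_\eta}$, then $p(\lambda+\nu)\lesssim n_k^{c_\eta-1/2}\sqrt{\log n_k}=o(n_k^{-\eta})$, and Lemma \ref{prec}(c) gives (ii) because $\varrho_{k,t}^2\ge Cn_k^{-\eta}$. By Proposition \ref{vote}, all layers are recovered on $\cH(p\vee n)$. \qed

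\subsection{Proof of Theorem \ref{graph}}

Take also $C_\lambda>6LA/C_2$, and work on $\cH(p\vee n)\cap\cH(p)$, which has probability at least $1-2p^{-\tau}$. The layers are correct on this event. Parts (a) and (b) of Lemma \ref{prec} apply to the target sample, with $\nu=A\sqrt{\log p/n}$, for every $t$ and $j\in\cA_t$. By \eqref{leaf}, part (b) gives $\wh\cE_0\subseteq\cE_0$. Part (a) and \eqref{ratio} give $\|\wh B-B\|_{\max}\le8L^4\lambda=C_\beta\sqrt{\log p/n}$.

Thus $\wh B-B$ has at most $|\cE_0|$ nonzero entries, and the Frobenius bound follows. If $\beta_{\min}$ exceeds the entrywise bound, no true coefficient is estimated as zero, so $\wh\cG_0=\cG_0$. \qed

\section{Proof of Proposition \ref{lower}}

This section is not used above, and its condition numbers are those of RHW.

Let $p=n$, $K=1$, $n_1=n^4$ and $\ell=\lceil\log n\rceil$, and let the two data sets be independent. Each noise is the sum of a standard normal variable and an independent random sign, so it has variance $2$ and fourth cumulant $-2$. The auxiliary DAG has the edge $1\to2$ with weight $1/4$ and the edges $1\to3,\dots,1\to\ell+2$ with weight $1/(4\ell)$. The target has one more edge $1\to J$, where $J\in\{\ell+3,\dots,p\}$. Its weight is $b=\frac12\sqrt{\log p/n}$ in case (a) and $b=1/n$ in case (b). For large $n$, we have $\beta_{\min}=b$, $T=2$, $\cA_1=\{1\}$ and $d_0^{(0)}=\ell+3$, and the sample size condition in Table \ref{tab} holds.

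In both domains $B^2=0$, so $\Sigma=2(I+B)(I+B)^\top$ and $\Theta_0=(I-B)^\top(I-B)/2$. These matrices are bounded in $\|\cdot\|_{1,\infty}$ and differ between the domains by $O(b)$ in that norm. This gives Condition 1, and the parameter similarity Condition 6 with $h_t=O(b)$. Each regression in Condition 2 has at most one nonzero coefficient, which is that of $x_1$ and is at most $1/4$.

In both domains $M_{j,0}=0$ for $j\ne1$, while
\[
e_{1,0}=\frac{\epsilon_1-\sum_l\beta_{l1}\epsilon_l}{1+\sum_l\beta_{l1}^2}\ \longrightarrow\ \frac{16}{17}\Big(\epsilon_1-\frac{\epsilon_2}{4}\Big)\quad\text{in mean square}.
\]
The limit is not independent of $x_2=\epsilon_1/4+\epsilon_2$, since their joint cumulant of order $(2,2)$ is nonzero. By Cauchy--Schwarz, each $I_s$ is Lipschitz on bounded subsets of $L^2$. Coupling the two models through common noises shows that $M_{1,0}^{(0)}$ and $M_{1,0}^{(1)}$ stay away from zero and differ by $O(b)$. The lower bounds required of these signals tend to zero, and $\varrho_{1,t}^2=o(\rho_t^2)$ for $t=0,1$. Hence Conditions 3, 4, 5 and 7 hold. In case (b), $b_n=O(b/\sqrt\ell)=o(b)$.

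By data processing from the normal case, shifting a noise by $y$ gives Kullback--Leibler divergence at most $y^2/2$. For each $J$, the divergence of the law of all the data from the law with $b=0$ is thus at most $nb^2Ex_1^2/2=nb^2$. The tuning values do not depend on $J$. By Fano's inequality \citep[Section 15.3]{wainwright}, if $N$ laws each have divergence at most $D$ from a common law, any rule identifies the right one with average probability at most $(D+\log2)/\log N$. Here this bound is $(nb^2+\log2)/\log(p-\ell-2)$, which tends to $1/4$ in case (a) and to $0$ in case (b). \qed

\end{document}
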